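# A Square-Root-of-Width Threshold for Certified Defense of Random ReLU Networks under Gaussian Parameter Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Secret parameters and noisy scores protect a linear classifier against unrestricted adversarial attacks. If every learned weight has an independent Gaussian error of variance $1/n$, an attacker needs on the order of $n^2$ queries. We determine how far this guarantee extends to ReLU networks of width $m$ and fixed depth, under the same error model, with random true weights and a known output layer.

When $n\gg\sqrt m\log^{3/2}m$, we construct a defense that has clean accuracy tending to one and withstands any $o(n^2)$ queries. When $n\ll\sqrt m/\log m$ and the data are well spread, one attack with no queries makes every defense err at least as often as it is correct on clean data, up to $o(1)$. For one hidden layer and well-spread data, we find the exact limiting rate at which a secure classifier must refuse to answer throughout the transition. With one hidden layer of GELU units, there is no such threshold.

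The attack also applies outside the Gaussian error model. For one hidden layer and uniform Boolean inputs of dimension $d\ge m\log^{21}m$, it defeats every learner given $o(m^{3/2}d/\log m)$ examples with standard Gaussian label noise, although the network has only $md$ unknown weights.

## 1 Introduction

An unrestricted adversarial example is any input on which a classifier confidently disagrees with the true label (Song et al., 2018; Brown et al., 2018). The attacker need not stay near a data point, so certificates for small perturbations do not apply. The defender may refuse to answer, provided that it seldom refuses clean inputs.

Anonymous, in *Towards Certified Defense for Unrestricted Adversarial Attacks* (the source paper below), observed that the estimation error of a classifier can serve as a secret. An attacker who knows the true parameters must still learn this error through queries, and output noise slows that learning. For linear scores with Gaussian parameter error, the resulting query budget is quadratic in $n$. The source paper leaves open whether deep networks admit finite-sample guarantees, and whether some architectures are easier to defend than others.

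In this paper we answer both questions for random networks, in the Gaussian error model of that paper's rate analysis. For a ReLU network of width $m$ and fixed depth, on well-spread data, there is a threshold at $n=\sqrt m$ up to logarithmic factors. Above it, a suitable defense attains the quadratic budget. Below it, every accurate defense is broken without a single query, so neither noise nor memory of past queries can help.

The obstruction is the kink of the ReLU. The attacker chooses an input whose pre-activations near zero cluster around a fine lattice. The parameter error blurs the lattice, so the defender cannot see it. However, the average of a ReLU over a lattice depends on whether the lattice contains the kink. Summed over the neurons, these small differences change the true label.

For one hidden layer we match this attack including its constant. The defense bounds the ReLU from above and below by band-limited functions, which can be estimated without bias. The optimal bounds touch the ReLU exactly on the two lattices used by the attacker.

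The closest statistical work concerns non-smooth functionals of Gaussian means (Lepski et al., 1999; Cai & Low, 2011). We borrow from it the pairing of indistinguishable priors with unbiased estimates of a smooth approximation. Cai and Low show that estimating $m^{-1}\sum_j|\mu_j|$ in unit noise has minimax squared error of order $1/\log m$, which would suggest a threshold near $n=m$. Their hard instances put every coordinate near the kink, and our defender can detect this and refuse. Our attacker must imitate clean data, and it controls only the input.

Hiding a comb-like distribution in one direction of a Gaussian is an idea of Diakonikolas et al. (2017), used for robustness by Bubeck et al. (2019). Goldwasser et al. (2022) and Bogdanov et al. (2026) construct undetectable backdoors, where the adversary helps generate the weights. Here the weights are honest, and a second-moment argument shows that suitable inputs already exist. Work on adversarial examples in random networks (Bartlett et al., 2021; Montanari & Wu, 2022) studies perturbations that flip one network's output, rather than errors forced on every learner. The extremal functions in our defense come from Beurling–Selberg theory (Vaaler, 1985; Littmann, 2006).

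## 2 Problem definition

### 2.1 Classification

Inputs lie in $\mathcal X=[-1,1]^d\setminus\{0\}$, and clean inputs have distribution $p^*$. The network has $L\ge1$ hidden layers of even width $m$ and weights $W=(W^1,\dots,W^L)$:
$$h^0=\frac{x}{\|x\|},\quad u^\ell=W^\ell h^{\ell-1},\quad h^\ell=\sqrt{\tfrac2m}\,(u^\ell)_+,\quad g(W,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j(u^L_j)_+ .$$
The output weights $a_j=(-1)^j$ are public. The true label is the sign of $g(W^*,x)$, and we call $W^*$ the *teacher*. A *random teacher* has independent $\mathcal N(0,1)$ entries. The defender holds
$$W=W^*+\sigma Z,\qquad \sigma^2=1/n,\tag{1}$$
where $Z$ has independent standard Gaussian entries. Here $n$ measures the precision of each weight. Theorem 4 replaces (1) by labeled examples.

Limits are taken as $m\to\infty$ with $L$ fixed. The quantities $n,d,p^*$ and the query budget may depend on $m$. For a random teacher and any fixed input, $\|h^\ell\|\to1$ in probability. The central limit theorem then shows that $g(W^*,x)$ converges in distribution to $G\sim\mathcal N(0,\frac12-\frac1{2\pi})$. We write
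$$R(b)=\Pr[|G|\le b],\qquad \beta_m=\frac{\pi^2}{3\sqrt{2\pi}}\cdot\frac{\sqrt m}{n\log m}.$$

### 2.2 Performance evaluation

The defender outputs $1$, $-1$, or no response. For a random teacher and $x\sim p^*$, let $\mathrm{Acc}$ be the probability of the correct label and $\mathrm{NR}$ the probability of no response.

For an attack, let $\mathrm{Err}$ be the probability that the defender gives the attacker's final input a label $y$ with $y\,g(W^*,x)<0$. A bound $\mathrm{Err}<\gamma\delta$ excludes the $(\alpha,\gamma,\delta)$-winning strategies of the source paper.

### 2.3 The attack-defense protocol

> **Protocol 1.** The attacker knows $W^*$, $p^*$, $n$ and the defense. It has unlimited computation.
> 1. The defender receives $W$ from (1).
> 2. For $t=1,\dots,T$, the attacker adaptively chooses $x_t\in\mathcal X$ and receives a reply $z_t$.
> 3. The attacker chooses a distribution on $\mathcal X$, and the defender classifies one draw $x$ from it.

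**Definition 1.** A sequence of defenses is *$T$-secure* if $\mathrm{Err}\to0$ uniformly over all fixed teachers and all attackers making at most $T$ queries.

Our lower bounds use a random teacher and $T=0$. They allow the defender any randomized rule.

## 3 Towards a certified defense for networks

Our defenses have the same form as that of the source paper, with a new score $f$. The reply is
$$z=f(W,x)+\mathcal N(0,\tau^2).\tag{2}$$
The label is $\operatorname{sign}(z)$ if $|z|>\alpha$, and otherwise there is no response. Proofs are in the appendix.

### 3.1 Soundness and sensitivity

The first condition says that no input pushes the average score far toward the wrong label. The second limits what a reply reveals.

**Condition 1.** The score is *$\epsilon$-sound* if $\mathbb E_Z[y f(W,x)]\le\epsilon$ for all $W^*$, $x$ and $y\in\{\pm1\}$ with $y\,g(W^*,x)<0$.

**Condition 2.** The score is *$\Lambda$-Lipschitz* if, for each $x$, the map $W\mapsto f(W,x)$ is $\Lambda$-Lipschitz in the Euclidean norm on all weights.

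**Proposition 1.** *Under (1) and Conditions 1 and 2, every teacher and every $T$-query attack on (2) satisfy*
$$\mathrm{Err}\le e^{-\alpha^2/(8\tau^2)}+\frac2\alpha\left(\epsilon+\frac{2\Lambda}{\sqrt n}+\frac{\Lambda^2\sqrt T}{n\tau}\right).$$
*In particular, if $\epsilon\to0$ and $\Lambda^2\sqrt{T+1}/n\to0$, the defense is $T$-secure for suitable $\alpha,\tau\to0$.*

We do not rely on Theorem 1 of the source paper. Its proof applies an information bound for fixed queries to adaptive ones, a step that needs further justification for nonlinear scores.

The network's own score is sound only when $n$ is at least of order $m$.

**Proposition 2.** *Assume (1), a random teacher, $L=1$, $d\ge2m$, $n\to\infty$ and $n=o(m)$. If $f=g$ and $\alpha,\tau=O(1)$, an attack with no queries has $\mathrm{Err}\to1$.*

### 3.2 Certifying deep networks

The defender is unsure which neurons are active in the teacher. We therefore take the least favorable score over all plausible activation patterns.

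A *pattern* $D=(D^1,\dots,D^L)$ is a list of diagonal $0/1$ matrices. Freezing the gates at $D$ gives
$$\tilde u^1=W^1h^0,\qquad \tilde u^{\ell+1}=\sqrt{\tfrac2m}\,W^{\ell+1}D^\ell\tilde u^\ell,\qquad g_D=\frac{\langle a,D^L\tilde u^L\rangle}{\sqrt m}.$$
Fix a tolerance $\delta>0$. Let $p_j^\ell$ be the distance from $\tilde u_j^\ell$ to $[-\delta,\infty)$ if that gate is $1$, and to $(-\infty,\delta]$ if it is $0$. Put
$$\mathrm{pen}_D=\sum_\ell\|p^\ell\|_2,\qquad \|W\|_x=\frac{\max\{\|W^1h^0\|_2,\|W^2\|_{\rm op},\dots,\|W^L\|_{\rm op}\}}{\sqrt m}.$$
With $\operatorname{cl}(t)=\min\{1,\max\{0,t\}\}$, define
$$f=f_1-f_{-1},\qquad f_y=\operatorname{cl}(4-\|W\|_x)\cdot\min_D\{\operatorname{cl}(y\,g_D)+\mathrm{pen}_D\}.\tag{3}$$

**Theorem 1.** *Assume (1) and fix $L$. Suppose that $n/(\sqrt m\log^{3/2}m)\to\infty$ and $T=o(n^2)$. For every $d$ and $p^*$, the score (3), with suitable $\delta,\alpha,\tau$, is $T$-secure and has $\mathrm{Acc}\to1$.*

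### 3.3 A sharp certificate for one hidden layer

For $L=1$, replacing the gates by band-limited bounds gives the optimal constant. The score is defined in (5) in the appendix.

**Theorem 2.** *Assume (1), $L=1$ and $\beta_m\to\beta\in[0,\infty)$. Fix $b>\beta$. For every $d$ and $p^*$, there is a $T$-secure defense with $\mathrm{Acc}\ge1-R(b)-o(1)$ in each of these cases:*

1. *$b>3\beta$ and $T=o(n^2)$.*
2. *$b\le3\beta$ and $T\le m^c$, for a constant $0<c<\frac32(1-\beta/b)$.*

A smooth activation removes the dependence on width. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Proposition 3.** *Assume (1) and $L=1$, and replace the ReLU by the GELU $u\Phi(u)$. If $n\to\infty$, however slowly, and $T=o(n^2)$, there is a $T$-secure defense with $\mathrm{Acc}\to1$.*

## 4 Rate analysis and minimax optimality

To hide among clean inputs, the attacker needs many of them to choose from.

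**Condition 3.** The data are *well spread* if, for a constant $c_0>0$ and all large $m$, independent $x,x'\sim p^*$ satisfy
$$\Pr\big[|\langle x,x'\rangle|>(1-c_0)\|x\|\|x'\|\big]\le e^{-m^{4/5}}.$$

By Hoeffding's inequality, the uniform distribution on $\{\pm1\}^d$ is well spread when $d\ge9m^{4/5}$.

### 4.1 An attacker strategy

Suppose first that $\beta_m\to\beta\in(0,\infty)$. Set
$$K=\lceil\log m\rceil,\quad s=\sigma\log m,\quad \eta=m^{-1/10},\quad \Omega^2=n\left(\tfrac34\log m+5\log\log m\right),$$
$$r_\pm(u)=2e^{-u^2/(2s^2)}\sum_{k=1}^K\Big(1-\frac{k}{K+1}\Big)(\mp1)^k\cos(k\Omega u).$$
Nonnegativity of the Fejér kernel gives $1+r_\pm(u)>0$ for $u\ne0$. Also, $|r_\pm(u)|\le Ke^{-u^2/(2s^2)}$. Near zero, $1+r_-$ concentrates on a lattice through the kink, and $1+r_+$ concentrates halfway between its points.

Let $F(x)=h^{L-1}/\|h^{L-1}\|$, computed with the teacher. If $h^{L-1}=0$, let $F(x)$ be the first basis vector. Put $u=W^{*L}F(x)$.

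> **Protocol 2. The lattice attack.**
> 1. Draw a substitute layer $V=W^{*L}+\eta Z'$, with fresh standard Gaussian $Z'$. Let $\hat y(x)$ be the sign of $\sum_ja_j\langle V_j,F(x)\rangle_+$, breaking ties toward $1$.
> 2. For $y\in\{\pm1\}$, let $\Pi_y(x)=\prod_j(1+r_{ya_j}(u_j))$.
> 3. Output the distribution proportional to $\Pi_{-\hat y(x)}(x)\,p^*(dx)$.

As in transfer attacks (Papernot et al., 2017), the substitute predicts the defender's answer. The weight $\Pi_{-\hat y}$ then moves the true score by $\beta$ in the opposite direction.

**Theorem 3.** *Assume (1), a random teacher, fixed $L$ and well-spread data. If $\beta_m\to\beta\in(0,\infty)$, Protocol 2 achieves*
$$\mathrm{Err}\ge\mathrm{Acc}-(1-R(\beta))-o(1)$$
*uniformly over all defenses. If $n=o(\sqrt m/\log m)$, an attack with no queries achieves $\mathrm{Err}\ge\mathrm{Acc}-o(1)$ uniformly over all defenses.*

The obstruction persists when the defender learns from data by an arbitrary method.

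**Theorem 4.** *Let $L=1$, let the teacher be random, and let $p^*$ be uniform on $\{\pm1\}^d$ with $d\ge m\log^{21}m$. In place of $W$, give the defender $N$ examples $(x_i,g(W^*,x_i)+\xi_i)$, with independent $x_i\sim p^*$ and $\xi_i\sim\mathcal N(0,1)$. If $N=o(m^{3/2}d/\log m)$, there is an attack, using neither queries nor the examples, with $\mathrm{Err}\ge\mathrm{Acc}-o(1)$ uniformly over all learners and defenses.*

### 4.2 Rate summary and comparison

**Corollary 1.** *Assume (1), $L=1$, well-spread data, $\beta_m\to\beta\in(0,\infty)$ and $0\le T\le m^{o(1)}$. Over all $T$-secure defenses, the infimum of $\limsup\mathrm{NR}$ is exactly $R(\beta)$.*

Indeed, sampling from $p^*$ is itself an attack, so a secure defense has $\mathrm{Acc}=1-\mathrm{NR}-o(1)$. Theorem 3 gives the lower bound, and Theorem 2 with $b\downarrow\beta$ gives the upper bound.

Under (1), with well-spread data, the precision needed for security together with $\mathrm{Acc}\to1$ is as follows.

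- For one GELU layer, $n\to\infty$ suffices.
- For one ReLU layer, $n\gg\sqrt m/\log m$ is necessary and sufficient.
- For any fixed number of ReLU layers, $n\gg\sqrt m/\log m$ is necessary and $n\gg\sqrt m\log^{3/2}m$ is sufficient.

Each sufficient condition gives security against any $o(n^2)$ queries.

## 5 Discussion

Secrecy protects against random error that an attacker has yet to learn. A kink adds a systematic error that can be exploited without learning anything about the defender. Refusing to answer reduces the required precision to about $\sqrt m$, and no defense reduces it further.

Several questions remain. Our defenses are proved only under (1), and we have no upper bound matching Theorem 4. For $L\ge2$, a factor $\log^{5/2}m$ separates Theorems 1 and 3. We also do not give efficient algorithms for the minimum in (3) or for sampling in Protocol 2.

## References

Anonymous. Towards certified defense for unrestricted adversarial attacks. Manuscript under double-blind review.

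E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.

R. Boas. *Entire Functions*. Academic Press, 1954.

A. Bogdanov, A. Rosen, and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. Brown, N. Carlini, C. Zhang, C. Olsson, P. Christiano, and I. Goodfellow. Unrestricted adversarial examples. arXiv:1809.08352, 2018.

S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

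K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

F. Littmann. Entire majorants via Euler–Maclaurin summation. *Transactions of the AMS*, 358, 2006.

A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

N. Papernot, P. McDaniel, I. Goodfellow, S. Jha, Z. B. Celik, and A. Swami. Practical black-box attacks against machine learning. *AsiaCCS*, 2017.

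D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Y. Song, R. Shu, N. Kushman, and S. Ermon. Constructing unrestricted adversarial examples with generative models. *NeurIPS*, 2018.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 1989.

J. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the AMS*, 12, 1985.

## A Appendix

Constants $C$ depend only on $L$ and the fixed constants of the statement being proved. Except in the bound of Proposition 1, $m$ is sufficiently large. We use three standard facts.

**Fact 1** (Boucheron et al., 2013). Let $X\sim\gamma=\mathcal N(\mu,\sigma^2I)$. For a locally Lipschitz function $q$ and a positive, locally Lipschitz probability density $\varrho$ relative to $\gamma$,
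$$\operatorname{Var}q(X)\le\sigma^2\mathbb E\|\nabla q(X)\|^2,\qquad \mathrm{KL}(\varrho\gamma\,\|\,\gamma)\le\frac{\sigma^2}2\int\|\nabla\log\varrho\|^2\varrho\,d\gamma.$$
If $q$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{t(q-\mathbb Eq)}\le e^{t^2\sigma^2\Lambda^2/2}$ for all real $t$.

**Fact 2** (Davidson & Szarek, 2001). For $d\ge m$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. Together with Fact 1, this gives $\|Z\|_x\le2.5$ except with probability exponentially small in $m$, for each fixed $x$.

**Fact 3** (Bernstein; see Boas, 1954). If $q$ is bounded and its Fourier transform is supported in $[-\omega,\omega]$, then $\|q'\|_\infty\le\omega\|q\|_\infty$. Our convention is $\hat q(\omega)=\int q(t)e^{-i\omega t}dt$, extended to distributions.

### A.1 Proofs related to the conditions

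*Proof of Proposition 1.* We combine the information bound on bias of Russo & Zou (2016) with a log-Sobolev bound on information, as in Aras et al. (2019).

Fix the teacher and all of the attacker's coins. Each query, including the final input, is then a function of earlier replies. Given the replies, the density $\varrho$ of $W$ relative to its prior is proportional to
$$\exp\Big(-\sum_t\frac{(z_t-f(W,x_t))^2}{2\tau^2}\Big).$$
Thus, almost surely, $\nabla\log\varrho=\tau^{-2}\sum_t\xi_t\nabla f(W,x_t)$, where $\xi_t$ is the noise in reply $t$. Given $W$, these summands are martingale differences. Fact 1 yields
$$I:=I(W;z_{1:T})\le\frac{\sigma^2\Lambda^2T}{2\tau^2}.$$

Let $\bar f(x)=\mathbb E_Zf(W,x)$ for fixed $x$, and let $X=f(W,x)-\bar f(x)$ at the final input. If $W$ were independent of that input, we would have $\mathbb Ee^{t|X|}\le2e^{t^2\sigma^2\Lambda^2/2}$. The Donsker–Varadhan inequality therefore gives $t\,\mathbb E|X|\le I+\log2+t^2\sigma^2\Lambda^2/2$. Optimizing over $t>0$,
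$$\mathbb E|X|\le\sigma\Lambda\sqrt{2(I+\log2)}\le2\sigma\Lambda+\sigma^2\Lambda^2\sqrt T/\tau.$$

An error requires either final noise exceeding $\alpha/2$ in the wrong direction, or $\epsilon+|X|>\alpha/2$. The Gaussian tail bound and Markov's inequality prove the first claim. For the second, put $\zeta=\epsilon+2\sigma\Lambda+\sigma^2\Lambda^2\sqrt T$, and take $\tau=\zeta^{1/2}$ and $\alpha=\zeta^{1/4}$. ∎

*Proof of Proposition 2.* Let $t_j=0$ for even $j$ and $t_j=-1$ for odd $j>1$. Let $t_1>0$ be arbitrarily small. By Fact 2, with probability tending to one, the least-norm solution of $W^*x=t$ has norm at most $\sqrt{m/2}/(0.4\sqrt m)<2$. Rescale it into $\mathcal X$.

The teacher's pre-activations are then $ct$ for some $c\ge1/2$, so its score is negative and arbitrarily close to zero. In $g(W,x)$, the even neurons contribute $(1+o_P(1))\sigma\sqrt{m/(8\pi)}$, which diverges. The odd neurons contribute $o_P(\sigma\sqrt m)$, because $\mathbb E(\sigma z-\frac12)_+=o(\sigma)$ for $z\sim\mathcal N(0,1)$. ∎

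*Proof of Proposition 3.* Put $c=\sqrt{1-\sigma^2}$ and $\psi(v)=v\Phi(v/c)-(\sigma^2/c)\varphi(v/c)$. For $v\sim\mathcal N(u,\sigma^2)$ we have $\mathbb E\Phi(v/c)=\Phi(u)$. Gaussian integration by parts then gives $\mathbb E\psi(v)=u\Phi(u)$.

For $n\ge2$, $\psi$ is $C$-Lipschitz. Hence $f=m^{-1/2}\sum_ja_j\psi((Wh^0)_j)$ is unbiased, $0$-sound and $C$-Lipschitz, and Proposition 1 applies. The error of $f$ has variance $O(1/n)$. The clean true score has a nondegenerate Gaussian limit, so $\mathrm{Acc}\to1$. ∎

### A.2 Proofs related to the defenses

*Proof of Theorem 1.* The assumption on $n$ lets us choose $\delta\ge m^{-1/3}$ with
$$\frac{\delta}{\sigma\sqrt{\log m}}\to\infty,\qquad \delta^2\sqrt{m\log m}\to0.$$

**Step 1: Sensitivity.** On the convex set $\{\|W\|_x\le4\}$, induction on $\ell$ shows that $\|\tilde u^\ell\|_2\le C\sqrt m$ and that $\tilde u^\ell$ is $C$-Lipschitz in $W$, uniformly in $D$. So the minimum in (3) is $C$-Lipschitz there. It lies in $[0,1]$, because the network's own pattern has zero penalty. The first factor in (3) vanishes on the boundary of this set and outside it. Thus $f$ is $C$-Lipschitz everywhere.

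**Step 2: Soundness.** Fix $W^*$ and $x$. If $\|W^*\|_x>5$, Fact 2 shows that $f=0$ except with exponentially small probability.

Otherwise let $D^*$ be the teacher's pattern and $u^{*\ell}$ its pre-activations. Freeze the gates at $D^*$ and replace the teacher's layers by the noisy ones, from the bottom up. For a fixed unit vector $e$, this gives
$$\langle e,\tilde u^\ell-u^{*\ell}\rangle=\sigma\sum_{k\le\ell}\langle e_k,Z^kc_k\rangle.$$
Here $e_k$ is deterministic and has norm at most $C$. The vector $c_k$ depends only on $Z^1,\dots,Z^{k-1}$ and has norm at most $C$ when $\|Z\|_x\le2.5$.

Each summand is conditionally Gaussian, so its absolute value exceeds $2\|e_k\|\|c_k\|\sqrt{\log m}$ with probability at most $2m^{-2}$. Take a union bound over the layers, the coordinate vectors and $a/\sqrt m$. With probability $1-O(1/m)$, every frozen pre-activation is within $\delta$ of the teacher's, and
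$$\mathrm{pen}_{D^*}=0,\qquad |g_{D^*}-g(W^*,x)|\le\delta.\tag{4}$$
If $y\,g(W^*,x)<0$, this implies $yf\le f_y\le\delta$. So $f$ is $(\delta+O(1/m))$-sound, and Proposition 1 proves security.

**Step 3: Typical networks.** Now let the teacher be random and $x$ independent of it. Then $W$ has independent $\mathcal N(0,1+\sigma^2)$ entries. Write $v^\ell,h^\ell,\hat D^\ell$ for its ordinary pre-activations, activations and gates. Define
$$J^L=a/\sqrt m,\qquad J^\ell=\sqrt{2/m}\,(W^{\ell+1})^\top\hat D^{\ell+1}J^{\ell+1}.$$
We claim that, with probability tending to one, all layers satisfy
$$\|W\|_x\le3,\qquad \#\{j:|v_j^\ell|\le2\delta\}\le C\delta m,\qquad \|J^\ell\|_\infty\le C\sqrt{\log m/m}.$$

The first bound follows from Fact 2. Given the lower layers, the $v_j^\ell$ are independent centered Gaussians whose variance tends to one in probability. Since $\delta m\to\infty$, the second bound follows.

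For the third, let $\ell<L$ and condition on $v^{\ell+1}$ and on all layers except $W^{\ell+1}$. This fixes $c=\hat D^{\ell+1}J^{\ell+1}$. The action of $W^{\ell+1}$ orthogonal to $h^\ell$ keeps its Gaussian law. Since $\langle v^{\ell+1},c\rangle=g(W,x)$,
$$J^\ell=\sqrt{2/m}\left(g(W,x)\,h^\ell/\|h^\ell\|^2+\xi\right),$$
where $\xi$ is a centered Gaussian vector with covariance at most $(1+\sigma^2)\|c\|^2I$. With probability tending to one, $\|c\|\le C$, $\|h^\ell\|\ge1/2$ and $|g(W,x)|\le\sqrt{\log m}$. A union bound over the coordinates of $\xi$ proves the claim.

**Step 4: All plausible patterns agree.** Work on the event of Step 3, and take any $D$ with $\mathrm{pen}_D\le1$. Other patterns cannot attain the minimum in (3). Put
$$e^\ell=(D^\ell-\hat D^\ell)\tilde u^\ell,\qquad w_j^\ell=p_j^\ell+|\tilde u_j^\ell-v_j^\ell|.$$
Suppose that a gate is $1$ in $D$ and $0$ in $\hat D$. Then $\tilde u_j^\ell\ge-\delta-p_j^\ell$ and $v_j^\ell\le0$, so both numbers have absolute value at most $\delta+w_j^\ell$. The opposite case is symmetric. Therefore
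$$|e_j^\ell|\le2\delta\,\mathbb I(|v_j^\ell|\le2\delta)+2w_j^\ell\,\mathbb I(w_j^\ell>\delta),$$
which implies
$$\|e^\ell\|_2\le C\sqrt{\delta^3m}+2\|w^\ell\|_2,\qquad \|e^\ell\|_1\le C\delta^2m+2\|w^\ell\|_2^2/\delta.$$

We have $\tilde u^1=v^1$ and
$$\tilde u^{\ell+1}-v^{\ell+1}=\sqrt{2/m}\,W^{\ell+1}\big(e^\ell+\hat D^\ell(\tilde u^\ell-v^\ell)\big).$$
Since $\|p^\ell\|_2\le1\le\delta^3m$, induction gives $\|w^\ell\|_2^2\le C\delta^3m$. Hence $\|e^\ell\|_1\le C\delta^2m$. Changing the gates one layer at a time now gives
$$|g_D-g(W,x)|=\Big|\sum_\ell\langle J^\ell,e^\ell\rangle\Big|\le C\delta^2\sqrt{m\log m}=o(1).$$

A random teacher has $\|W^*\|_x\le5$ with probability tending to one. By (4), the last bound then applies to $D^*$ as well. Consequently $f_y=\operatorname{cl}(y\,g(W^*,x))+o_P(1)$. Since $G$ has no atom at zero and $\alpha,\tau\to0$, we obtain $\mathrm{Acc}\to1$. ∎

Theorem 2 uses the following known extremal functions. We include a proof to obtain the bounds we need.

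**Lemma 1.** *There are entire functions $M_\pm$, with Fourier transforms supported in $[-2\pi,2\pi]$, such that on the real line*
$$M_-(t)\le|t|\le M_+(t),\qquad \int(M_+-M_-)=\tfrac14,$$
$$|M_\pm'(t)|\le C,\qquad \big|M_\pm(t)-|t|\big|+|M_\pm''(t)|\le\frac C{1+t^2}.$$

*Proof.* Let $\Gamma_-=\mathbb Z$ and $\Gamma_+=\mathbb Z+\frac12$. Let $Q_-(z)=\pi^{-2}\sin^2\pi z$ and $Q_+(z)=\pi^{-2}\cos^2\pi z$. With $\operatorname{sgn}0=0$, define the even entire functions
$$M_\pm(z)=Q_\pm(z)\Big(2+z\sum_{k\in\Gamma_\pm}\frac{\operatorname{sgn}k}{(z-k)^2}\Big).$$
The identity $Q_\pm(z)\sum_{k\in\Gamma_\pm}(z-k)^{-2}=1$ gives
$$M_+(z)-z=2zQ_+(z)\Big[\frac1z-\sum_{k\ge0}\frac1{(z+k+\frac12)^2}\Big],$$
$$M_-(z)-z=2zQ_-(z)\Big[\frac1z-\frac1{2z^2}-\sum_{k\ge1}\frac1{(z+k)^2}\Big].$$

The brackets are the errors of the midpoint and trapezoid rules for $\int_0^\infty(z+t)^{-2}dt$. For $z>0$, convexity makes the first nonnegative and the second nonpositive. Both are $O(|z|^{-3})$ when $\operatorname{Re}z\ge1$ and $|\operatorname{Im}z|\le1$. Evenness and Cauchy's estimates give all the pointwise bounds.

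On the real line, the partial sums defining $M_\pm$ are bounded by $1+|t|$ and have Fourier support in $[-2\pi,2\pi]$. The limits therefore have Fourier support there too.

The function $E_\pm=M_\pm-|t|$ vanishes on $\Gamma_\pm$. Its distributional second derivative is $M_\pm''$ minus twice the point mass at zero, so $\hat E_\pm(\omega)=2/\omega^2$ for $|\omega|\ge2\pi$. Poisson summation gives
$$0=\hat E_\pm(0)+\sum_{k\ne0}\frac{(\mp1)^k}{2\pi^2k^2}.$$
Thus $\int E_+=1/12$ and $\int E_-=-1/6$. ∎

*Proof of Theorem 2.*

**Step 1: Unbiased bounds.** Set
$$\theta^2=\frac{16\sqrt{2\pi}\,b}{\sqrt m},\qquad \lambda=\Big(\frac{2\pi\sigma}{\theta}\Big)^2=\frac{3\beta_m}{4b}\log m,\qquad \chi(v)=\frac1{1+v^2/\theta^2}.$$
The functions $\phi_\pm(u)=\frac12(u+\theta M_\pm(u/\theta))$ satisfy $\phi_-\le u_+\le\phi_+$ and $\int(\phi_+-\phi_-)=\theta^2/8$. We invert Gaussian smoothing by the classical series (see Stefanski, 1989)
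$$\psi_\pm=\sum_{k\ge0}\frac{(-\sigma^2/2)^k}{k!}\phi_\pm^{(2k)}.$$

Apply Fact 3 to $q=M_\pm''$ and to $tq(t)$. Since $tq^{(k)}=(tq)^{(k)}-kq^{(k-1)}$, we get
$$|q^{(k)}(t)|\le\frac{C(k+1)(2\pi)^k}{\sqrt{1+t^2}}.$$
So the series converges and
$$|\psi_\pm'(v)|\le C+C\lambda e^{\lambda/2}\sqrt{\chi(v)}.$$
For $v\sim\mathcal N(u,\sigma^2)$, Taylor expansion gives $\mathbb E\phi_\pm^{(2k)}(v)=\sum_{l\ge0}\frac{(\sigma^2/2)^l}{l!}\phi_\pm^{(2k+2l)}(u)$. The resulting double series converges absolutely. Collecting terms with the same $k+l$ gives $\mathbb E\psi_\pm(v)=\phi_\pm(u)$.

**Step 2: The score.** With $v=Wh^0$, define
$$S_y=\frac1{\sqrt m}\sum_jya_j\psi_{-ya_j}(v_j),\qquad H=\frac1{m\theta}\sum_j\chi(v_j),$$
$$f=f_1-f_{-1},\qquad f_y=\operatorname{cl}(3-H)\operatorname{cl}(S_y).\tag{5}$$
The statistic $H$ detects inputs that crowd neurons near the kink. By Step 1, $\mathbb E_ZS_y\le y\,g(W^*,x)$. Since $|\chi'|\le\chi/\theta$,
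$$\|\nabla S_y\|^2\le C(1+\lambda^2e^\lambda\theta H),\qquad \|\nabla H\|^2\le\frac H{m\theta^3}\le H.$$
The score vanishes where $H\ge3$. It is therefore $\Lambda$-Lipschitz with
$$\Lambda^2=C(1+\lambda^2e^\lambda\theta)\le C\big(1+m^{3\beta/(4b)-1/4+o(1)}\big).$$
In case 1, $\Lambda=O(1)$. In case 2, $n=m^{1/2+o(1)}$, so $\Lambda^2/n\le m^{-\frac34(1-\beta/b)+o(1)}$. In both cases $\Lambda^2\sqrt{T+1}/n\to0$.

**Step 3: Soundness.** Fix $W^*,x,y$ with $y\,g(W^*,x)<0$, and put $\mu=\mathbb E_ZH$. If $\mu\le4$, Fact 1 gives
$$\mathbb Ef_y\le\mathbb E(S_y)_+\le\sqrt{\operatorname{Var}S_y}\le C\sigma\Lambda.$$
If $\mu>4$, Fact 1 and Chebyshev's inequality give
$$\mathbb Ef_y\le\Pr[H<3]\le\frac{\sigma^2\mu}{(\mu-3)^2}\le4\sigma^2.$$
Since $yf\le f_y$, Proposition 1 proves security.

**Step 4: Clean accuracy.** For a random teacher, the coordinates of $u=W^*h^0$ are independent standard Gaussians. We have $\mathbb EH\le\sqrt{\pi/2}$ and $\operatorname{Var}H\le\mathbb EH/(m\theta)\to0$. So $H\le2$ with probability tending to one.

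Fact 1 gives $S_y=\mathbb E[S_y\mid u]+o_P(1)$. Moreover,
$$y\,g(W^*,x)-\mathbb E[S_y\mid u]=\frac1{\sqrt m}\sum_j\big|\phi_{-ya_j}(u_j)-(u_j)_+\big|.$$
This nonnegative quantity has variance $O(\theta^2)$ and mean at most $\frac{\sqrt m}{2\sqrt{2\pi}}\cdot\frac{\theta^2}8=b$.

Fix $\epsilon\in(0,1)$. When $|g(W^*,x)|>b+\epsilon$, the true label $y$ therefore has $yf\ge\epsilon-o_P(1)$. As $\alpha,\tau\to0$, we get $\mathrm{Acc}\ge1-R(b+\epsilon)-o(1)$. Let $\epsilon\downarrow0$. ∎

### A.3 Proofs related to the lattice attack

When $\beta_m\to\beta\in(0,\infty)$, we have $n=\Theta(\sqrt m/\log m)$ and $s=\Theta(m^{-1/4}\log^{3/2}m)$.

**Lemma 2.** *Suppose $\beta_m\to\beta\in(0,\infty)$.*

*(a) If $U\sim\mathcal N(\mu,\nu)$, then*
$$|\mathbb Er_\pm(U)|\le K\exp\Big(-\frac{\mu^2}{2(s^2+\nu)}-\frac{\Omega^2}{2(\nu^{-1}+s^{-2})}\Big).$$
*In particular, $|\mathbb Er_\pm(U)|\le m^{-10}$ whenever $\nu\ge s^2$.*

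*(b) If $U\sim\mathcal N(0,1)$, then $\mathbb E[U_+(r_+(U)-r_-(U))]=(2\beta+o(1))/\sqrt m$.*

*Proof.* Multiplying the density of $U$ by $e^{-u^2/(2s^2)}$ gives a Gaussian density of variance $(\nu^{-1}+s^{-2})^{-1}$, times a constant at most $e^{-\mu^2/(2(s^2+\nu))}$. Evaluate its characteristic function at $k\Omega$. The absolute values of the cosine coefficients in $r_\pm$ sum to $K$, which proves the bound in (a). The last claim in (a) follows from $\Omega^2s^2\ge\frac34\log^3m$.

For (b), let $q(u)=ue^{-(1+s^{-2})u^2/2}$. Three integrations by parts give
$$\int_0^\infty q(u)\cos(\omega u)\,du=-\frac1{\omega^2}+\frac1{\omega^3}\int_0^\infty q'''(u)\sin(\omega u)\,du=-\frac{1+O(1/(s\omega))}{\omega^2}.$$
Only odd $k$ occur in $r_+-r_-$, and $s\Omega\to\infty$. The expectation therefore equals
$$\frac{4+o(1)}{\sqrt{2\pi}\,\Omega^2}\sum_{k\text{ odd}}\frac1{k^2}=\frac{\pi^2+o(1)}{2\sqrt{2\pi}\,\Omega^2}=\frac{2\beta+o(1)}{\sqrt m}.\qquad∎$$

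*Proof of Theorem 3.*

**Step 1: Reduction to the last layer.** Take unit vectors with inner product $\rho\le1-c_0$ and apply one random layer. The expected inner product of their images is
$$\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}\pi,$$
which is bounded away from $1$. Their expected squared norms are $1$. All three quantities are averages of $m$ independent subexponential variables. Hence, except with probability exponentially small in $m$, the images are nonzero and their normalized inner product is nonnegative and bounded away from $1$.

Iterate over the lower layers, and apply Condition 3 and Markov's inequality. There is a constant $c_1>0$ such that, with probability tending to one over those layers,
$$\Pr_{x,x'}\big[|\langle F(x),F(x')\rangle|>1-c_1\big]\le e^{-m^{4/5}/2}.\tag{6}$$
Fix such lower layers and reveal them to the defender. All bounds below are uniform in this choice.

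From now on $W^*$ and $W$ denote the last layer, and we compute $g$ using the unit vector $F(x)$. By homogeneity, this changes no label unless $h^{L-1}=0$. That event has clean probability $o(1)$ by (6), and attack probability $o(1)$ by Step 4 below.

Let $P$ be the joint law of $(W^*,V,W,x)$ for an independent clean input. Write $\Pi(x)=\Pi_{-\hat y(x)}(x)$ and $\bar\Pi=\mathbb E_{x\sim p^*}\Pi(x)$. The law under attack is $P_{\rm att}=(\Pi/\bar\Pi)P$.

**Step 2: The normalizer is close to one.** Given $V$, the signs $\hat y(x)$ are fixed. The rows of $W^*$ are then independent Gaussians with covariance $\frac{\eta^2}{1+\eta^2}I$. Lemma 2(a) gives $\mathbb E[\Pi(x)\mid V]=1+O(m^{-9})$.

Suppose $|\langle F(x),F(x')\rangle|\le1-c_1$. Even after conditioning on a neuron's pre-activation at $x$, its pre-activation at $x'$ has variance at least $c_1\eta^2/2\ge s^2$. Applying Lemma 2(a) twice per neuron gives
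$$\mathbb E[\Pi(x)\Pi(x')]\le(1+m^{-10})^{2m}.$$
For the other pairs, use Cauchy–Schwarz and
$$\mathbb E\Pi(x)^2\le\sum_y\mathbb E\Pi_y(x)^2\le2(1+2m^{-10}+K^2s)^m\le\exp(m^{3/4+o(1)}).$$
By (6), those pairs contribute $o(1)$. Thus $\mathbb E\bar\Pi\to1$ and $\mathbb E\bar\Pi^2\le1+o(1)$, so
$$\|P_{\rm att}-\Pi P\|_1=\mathbb E|1-\bar\Pi|\to0.$$

Let $P_y=\Pi_yP/\mathbb E\Pi_y$. Since $\mathbb E\Pi_y=1+O(m^{-9})$, we conclude that
$$\Big\|P_{\rm att}-\sum_{y=\pm1}\mathbb I(\hat y=-y)\,P_y\Big\|_1\to0.\tag{7}$$
Under $P_y$, the input has law $p^*$. Given the input, the $u_j$ are independent with densities proportional to $(1+r_{ya_j})\varphi$. Given $x$ and $u$, everything else has the same law as under $P$.

**Step 3: The true score moves.** Put $v_j=\langle V_j,F(x)\rangle$ and $\Delta_j=(u_j)_+-(v_j)_+$. Under $P_y$, given $x$, the $\Delta_j$ are independent and have second moment at most $\eta^2$.

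Lemma 2(a) gives $|\mathbb E_P[r_\pm(u_j)\mid v_j]|\le m^{-10}$. Therefore, with $U\sim\mathcal N(0,1)$,
$$\mathbb E_{P_y}\Delta_j=\mathbb E_P\Delta_1+\mathbb E[U_+r_{ya_j}(U)]+O(m^{-10}).$$
The first term cancels in the score because $\sum_ja_j=0$. Lemma 2(b) and Chebyshev's inequality show that $g(W^*,x)-g(V,x)\to y\beta$ in $P_y$-probability. By (7),
$$g(W^*,x)-g(V,x)+\beta\hat y\to0\quad\text{in }P_{\rm att}\text{-probability}.\tag{8}$$
Under $P$, the same calculation without the tilt gives $g(W^*,x)-g(V,x)\to0$ in probability.

**Step 4: The defender sees no change.** We show that, for each $y$,
$$\text{the laws of }(W,V,x)\text{ under }P_y\text{ and }P\text{ have total variation distance }o(1).\tag{9}$$
Since $\hat y$ is a function of $(V,x)$, (7) then gives the same conclusion for $P_{\rm att}$.

Under $P$, given $(W,V,x)$, the $u_j$ are independent with laws $\mathcal N(\mu_j,\nu)$, where $\nu^{-1}=1+n+\eta^{-2}$. The $\mu_j$ are themselves independent $\mathcal N(0,1-\nu)$ variables. Up to a factor $1+o(1)$, the likelihood ratio in (9) is $\prod_j(1+\bar r_j)$, where $\bar r_j=\mathbb E_P[r_{ya_j}(u_j)\mid\mu_j]$.

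We have $|\mathbb E\bar r_j|\le m^{-10}$ and $\nu^{-1}+s^{-2}=n(1+O(\log^{-2}m))$. Also, $\mathbb Ee^{-\mu_j^2/(s^2+\nu)}\le Cs$. Lemma 2(a) gives
$$\mathbb E\bar r_j^2\le CK^2s\,m^{-3/4}\log^{-5}m=o(1/m).$$
So the first and second moments of the product tend to one, which proves (9).

**Step 5: Combining the results.** Fix $0<\epsilon<\beta$. Let $\mathcal E$ be the event that the defender outputs $\hat y$ and $|g(V,x)|<\beta-\epsilon$. By (8), that output is wrong except on an event of attack probability $o(1)$. Step 4 then gives
$$\mathrm{Err}\ge P_{\rm att}(\mathcal E)-o(1)=P(\mathcal E)-o(1).$$
Under $P$, the sign $\hat y$ is the true label with probability tending to one, and $g(V,x)$ converges in distribution to $G$. Hence
$$P(\mathcal E)\ge\mathrm{Acc}-(1-R(\beta-\epsilon))-o(1).$$
Letting $\epsilon\downarrow0$ proves the first claim. No error term depends on the defense.

Now suppose $n=o(\sqrt m/\log m)$. For any fixed $\beta$, run the attack designed for the larger precision at which $\beta_m=\beta$. A defender with that precision could simulate ours by adding noise, so the first claim applies. Letting $\beta$ grow sufficiently slowly with $m$ proves the second claim. ∎

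*Proof of Theorem 4.* Fix $\beta>0$, define $n$ by $\beta_m=\beta$, and run Protocol 2. Then $N=o(nmd)$. In the preceding proof, only Step 4 used the form of the defender's information. It therefore suffices to prove (9) with the examples in place of $W$, and then let $\beta$ grow slowly.

Fix $x$ and $y$, and put $\rho_i=\langle x,x_i\rangle/d$. The pre-activation of neuron $j$ on example $i$ is $A_{ij}+u_j\rho_i$, where $A_{ij}$ comes from the component of $W_j^*$ orthogonal to $x$. Under both $P$ and $P_y$, given $x_i$, the $A_{ij}$ are independent $\mathcal N(0,1-\rho_i^2)$ variables and are independent of $u$.

**Step 1: Linearizing the labels.** Let $B=s\log m=O(m^{-1/4}\log^{5/2}m)$. For each $j$ with $|u_j|\le B$, replace its activation in every training label by
$$(A_{ij}+u_j\rho_i)\,\mathbb I(A_{ij}>0).$$
This changes the activation by at most $B|\rho_i|$, and only when $|A_{ij}|\le B|\rho_i|$.

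If $|\rho_i|\le1/2$, then under either law the neurons are affected independently, each with probability at most $CKB^2|\rho_i|$. We also have $\mathbb E|\rho_i|^3\le Cd^{-3/2}$, $\mathbb E\rho_i^4\le Cd^{-2}$ and $\Pr[|\rho_i|>1/2]\le2e^{-d/8}$. So the expected sum of squared changes to the labels is at most
$$CN\big(KB^4d^{-3/2}+mK^2B^6d^{-2}+mB^2e^{-d/8}\big)\le C\sqrt{\frac md}\log^{10}m+C\frac md\log^{16}m+o(1)=o(1).$$
The label noise is standard Gaussian, so this also bounds the KL divergence between the original and modified joint laws. By Pinsker's inequality, we may work with the modified labels.

**Step 2: Changing one neuron at a time.** Condition on the training inputs and on the components of $W^*$ and $V$ orthogonal to $x$. These have the same law under $P$ and $P_y$. Since $\mathbb E\rho_i^2=1/d$, Markov's inequality gives $m^{-1}\sum_i\rho_i^2\le n/10$ with probability tending to one. Assume this event.

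Change the laws of $u_1,\dots,u_m$ from $P$ to $P_y$ one at a time. When changing $u_j$, condition on all the others. On $|u_j|\le B$, the observation consisting of the modified labels and $v_j$ is Gaussian, with fixed covariance and a mean affine in $u_j$. Extend this Gaussian family to all real $u_j$.

Under the prior $\mathcal N(0,1)$, the extended family has a Gaussian posterior whose variance $\nu$ satisfies
$$\nu^{-1}+s^{-2}\le1+\eta^{-2}+n/10+s^{-2}\le n/8.$$
By Lemma 2(a), the posterior mean of $r_\pm(u_j)$ has absolute value at most $Ke^{-4\Omega^2/n}\le Km^{-3}$. Thus adding $r_\pm\varphi$ to the prior changes the law of the observation by at most $Km^{-3}$ in $L^1$.

Undoing the extension costs at most $2\int_{|u|>B}|r_\pm|\varphi\le2Ke^{-(\log m)^2/2}$. Normalizing the prior costs $O(m^{-10})$. The sum over all $m$ changes tends to zero, which proves (9) for labeled examples. ∎
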